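# Equality-Constrained Learning without Feasible-Set Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems with statistical constraints are usually solved through their empirical Lagrangian dual. For equality constraints, the generalization bound of Barthakur and Chamon contains the distance, in parameter space, from nearly feasible models to feasible ones. This term can diverge even for demographic parity. We remove it for deep ReLU networks. The generalization error is then at most $(1+\Gamma)(L\nu+\zeta)$. Here $\nu$ is the approximation error of a network narrower by a fixed number of units, $\zeta$ is the uniform convergence error, $L$ is the Lipschitz constant of the losses, and $\Gamma$ is any number exceeding the norms of the functional Lagrange multipliers. For $\beta$-smooth losses, $L\nu$ improves to $\beta\nu^2$, with no convexity assumption. We also obtain bounds free of parameter distances for kernel balls and shallow networks, and show that no such bound holds for arbitrary classes. Finally, we round the iterates of dual ascent to one deterministic predictor whose suboptimality and infeasibility contain no approximation term.

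## 1 Introduction

Requirements such as parity between groups or a prescribed prediction rate fix the value of an expectation. Imposing them during training leads to non-convex programs over distributions that are known only through samples. Lagrangian duality turns these programs into sequences of ordinary learning problems. It is justified when the empirical dual value is close to the value of the original problem.

For inequality constraints, the two values differ by an approximation error and an estimation error [2, 3]. Both can be driven to zero using growing kernel classes [4]. These arguments rely on slack: a function that satisfies an inequality strictly still satisfies it after being approximated.

An equality has no slack. Barthakur and Chamon [1] handle this by moving the parameters of an approximate solution to the feasible set. The length of that move enters their main theorem, and it need not decrease as the model class grows.

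We restore feasibility in the input space instead. A feasible mixture of predictors can be replaced by one predictor that switches between them across a few parallel hyperplanes. A few more hyperplanes make its feasibility stable, so that every continuous approximation of the construction contains an exactly feasible model. This gives a generalization bound without parameter distances (Theorem 3.1). Deep ReLU networks can carry out the switching with a fixed number of extra units, and for smooth losses their duality gap is quadratic in the approximation error (Theorem 3.2). The bounds of [1–3] are linear in that error, even when there are no equalities. Section 4 turns the construction into an algorithm, and Section 5 shows which parts of the result cannot be improved.

## 2 Problem formulation

### 2.1 Equality-constrained learning

Let $\mathbb P_0,\dots,\mathbb P_m$ be distributions of pairs $(x,y)\in\mathbb R^d\times\mathcal Y$, and let $\ell_0,\dots,\ell_m:\mathbb R^K\times\mathcal Y\to\mathbb R$ be measurable losses, where $m=I+J\ge1$. The label may include a copy of any feature. For a predictor $f:\mathbb R^d\to\mathbb R^K$, write
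$$F_i(f)=\mathbb E_{\mathbb P_i}[\ell_i(f(x),y)],\qquad F=(F_0,\dots,F_m),\qquad C=(F_1,\dots,F_m).$$
The constrained learning problem over a class $\mathcal F$ is
$$P^\star(\mathcal F)=\inf_{f\in\mathcal F}F_0(f)\quad\text{subject to}\quad F_i(f)\le0\ \ (1\le i\le I),\quad F_j(f)=0\ \ (I<j\le m).\tag{P}$$
The violation $V(f)$ is the largest of $0$, the $F_i(f)$ with $1\le i\le I$, and the $|F_j(f)|$ with $j>I$. All $L^p$ norms of predictors refer to $\mathbb P_0+\dots+\mathbb P_m$. Lipschitz and smoothness conditions on losses refer to their first argument.

### 2.2 Empirical dual formulation

For $\gamma\in\Lambda=\mathbb R_+^I\times\mathbb R^J$, define
$$\mathcal L(f,\gamma)=F_0(f)+\gamma^\top C(f),\qquad q_{\mathcal F}(\gamma)=\inf_{f\in\mathcal F}\mathcal L(f,\gamma),\qquad D^\star(\mathcal F)=\sup_{\gamma\in\Lambda}q_{\mathcal F}(\gamma).$$
Weak duality gives $D^\star(\mathcal F)\le P^\star(\mathcal F)$. The maximizers of $q_{\mathcal F}$ are the *multipliers* of $\mathcal F$.

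For the model class $\mathcal H$ we write $P^\star$, $D^\star$ and $q$. A hat, as in $\hat F$, $\hat q$ and $\hat D^\star$, means that each expectation is replaced by an average over $N$ independent samples.

A class is *decomposable* if, whenever it contains $f$ and $g$, it contains $f\mathbf 1_Z+g\mathbf 1_{Z^c}$ for every measurable $Z$. Let $\Phi\supseteq\mathcal H$ be decomposable and put $P^\star_\phi=P^\star(\Phi)$.

Suppose that $\mathcal H=\{f_\theta\}$ contains a model within $L^p$ distance $\nu$ of a solution $\phi^\star$ over $\Phi$. Suppose also that the losses are $L$-Lipschitz and that $\theta\mapsto f_\theta(x)$ is $L_\theta$-Lipschitz for every $x$. Under atomlessness and interior-point conditions, Theorem 3.1 of [1] gives, with high probability,
$$|P^\star-\hat D^\star|\le(1+\|\gamma^\star_\phi\|_1)L\nu+LL_\theta R(\nu)+\big(1+\max\{\|\gamma^\star\|_1,\|\hat\gamma^\star\|_1\}\big)\zeta.\tag{1}$$
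Here $\gamma_\phi^\star,\gamma^\star,\hat\gamma^\star$ are functional, parametrized and empirical multipliers, $\zeta$ is the uniform convergence error, and
$$R(\nu)=\sup_{\theta:\,V(f_\theta)\le L\nu}\ \inf_{\theta':\,V(f_{\theta'})=0}\|\theta-\theta'\|_2.$$
Our goal is to eliminate the middle term of (1).

## 3 Generalization error

We bound the duality gap $P^\star-D^\star$ and the dual estimation error $|D^\star-\hat D^\star|$ separately.

**Assumption 1.** The $x$-marginals of $\mathbb P_0,\dots,\mathbb P_m$ are atomless. The class $\Phi\supseteq\mathcal H$ is decomposable, all losses of its members are integrable, and $P^\star_\phi$ is finite.

Call a class *qualified* if, for every nonzero $\gamma\in\Lambda$, some member $f$ has $\gamma^\top C(f)<0$. This follows from the population part of Assumption 1 in [1], which places the origin in the interior of $C(\mathcal H)+\mathbb R^I_+\times\{0\}^J$. We use qualification in a quantitative form.

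**Assumption 2.** There are a finite set of *anchors* $\mathcal A\subseteq\mathcal H$ and constants $\Gamma\ge0$, $\xi>0$ such that
$$q_{\mathcal A}(\gamma)\le P^\star_\phi-\xi(\|\gamma\|_1-\Gamma)\qquad\text{for all }\gamma\in\Lambda\text{ with }\|\gamma\|_1\ge\Gamma.\tag{2}$$

Under Assumption 1, every qualified $\mathcal H$ satisfies Assumption 2 (Lemma B.4). We impose no qualification on the empirical problem.

**Duality gap.** Fix a unit vector $w$ such that $w^\top x$ is atomless under every $\mathbb P_i$. Almost every direction has this property (Lemma B.1). Given predictors $\mathbf e=(e_0,\dots,e_n)$ and thresholds $t_1\le\dots\le t_n$, their *splice with $n$ cuts* is
$$\mathbf e_t(x)=e_k(x)\quad\text{if }t_k<w^\top x\le t_{k+1},\qquad t_0=-\infty,\quad t_{n+1}=\infty.$$
Throughout, $s=2m(m+3)$.

**Definition 3.1.** Let $\mathcal E$ be a finite set of predictors. Its *splicing error* $\eta(\mathcal E)\in[0,\infty]$ in $\mathcal H$ is the infimum of all $\eta$ with the following property. For each $\mathbf e\in\mathcal E^{s+1}$ and each simplex $\{-b\le t_1\le\dots\le t_s\le b\}$, there is a map $t\mapsto f_t\in\mathcal H$ on the simplex such that $F(f_t)$ is continuous in $t$ and $\|F(f_t)-F(\mathbf e_t)\|_\infty\le\eta$.

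This quantity does not depend on how $\mathcal H$ is parametrized, and it can be bounded for the usual classes. Let $\mathcal N(W,H)$ denote the ReLU networks with $H$ hidden layers of at most $W$ units, an affine output layer, and unrestricted weights.

**Proposition 3.1.** *Suppose that the $x$-marginals are atomless, the losses are $L$-Lipschitz, and $\ell_i(0,y)$ is $\mathbb P_i$-integrable for each $i$.*

1. *Let $\|x\|_2$ be integrable, let $H\ge2$, and let $\mathcal E=\{f_1,\dots,f_r\}$ with $f_k\in\mathcal N(W_k,H)$. If $\mathcal H\supseteq\mathcal N(W_1+\dots+W_r+2s,H)$, then $\eta(\mathcal E)=0$.*
2. *Let $\mathcal E,\mathcal G\subseteq L^1$, and let $\mathcal H$ contain all convex combinations of $s+1$ members of $\mathcal G$. Then $\eta(\mathcal E)\le L\bar\nu$, where $\bar\nu$ is the supremum of the $L^1$ distances to $\mathcal G$ from splices of $\mathcal E$ with $s$ cuts.*

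Part 2 covers kernel balls, with $\mathcal G=\mathcal H$. It also covers networks of any depth and activation, with $\mathcal G$ narrower by a factor $s+1$. The splices form a totally bounded subset of $L^1$, so $\bar\nu\to0$ along any increasing sequence of classes $\mathcal G$ with dense union.

**Dual estimation error.** The statistical hypothesis is the one used in [1].

**Assumption 3.** For each $i$, with probability at least $1-\delta$, we have $\sup_{f\in\mathcal H}|\hat F_i(f)-F_i(f)|\le\zeta$, where $\zeta=\zeta(N,\delta)$.

For ReLU networks, this holds with $\zeta\to0$ and no restriction on the weights if, for example, the losses are bounded Lipschitz functions of a sigmoid of the output [5].

**Main result.** We begin with a bound for general classes.

**Theorem 3.1.** *Let Assumptions 1–3 hold with $\zeta\le\xi$, and put $\Delta=P^\star-P^\star_\phi$. Then $0\le P^\star-D^\star\le\Delta$ and, with probability at least $1-(m+1)\delta$,*
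$$-(1+\Gamma)\zeta\ \le\ P^\star-\hat D^\star\ \le\ \Delta+(1+\Gamma)\zeta.\tag{3}$$
*The quantity $\Delta$ obeys each of the following bounds.*

*(a) For every $f\in\Phi$ with $\eta(\mathcal A\cup\{f\})=0$,*
$$\Delta\le F_0(f)-P^\star_\phi+\Gamma V(f).$$

*(b) Let $\phi^\star$ be a solution over $\Phi$. There are $\kappa,\eta_0>0$, depending on $\mathcal H$ only through $\mathcal A$, such that $\Delta\le\kappa\,\eta(\mathcal A\cup\{\phi^\star\})$ whenever this splicing error is below $\eta_0$.*

*(c) Under the approximation and Lipschitz hypotheses of (1), $\Delta\le L\nu+LL_\theta R(\nu)$.*

Part (c) shows that the resulting duality gap bound is never larger than the one in (1). Part (b) and Proposition 3.1 give a gap of at most $\kappa L\bar\nu$ for sufficiently rich kernel balls and shallow networks. Part (a) leads to our strongest conclusions.

**Theorem 3.2.** *Suppose that the $x$-marginals are atomless, the losses are $L$-Lipschitz, and $\|x\|_2$ and $\ell_i(0,y)$ are $\mathbb P_i$-integrable for each $i$. Let $H\ge2$.*

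*(a) If $\mathcal N(W,H)$ is qualified and $W'=2(m+1)W+4m(m+3)$, then*
$$P^\star\big(\mathcal N(W',H)\big)\le D^\star\big(\mathcal N(W,H)\big)\le P^\star\big(\mathcal N(W,H)\big).\tag{4}$$

*(b) Let $\Phi=L^1$ be qualified and have a solution $\phi^\star$. Let $\Gamma$ exceed the $\ell_1$ norm of every multiplier of $\Phi$. There are $c\in\mathbb N$ and $\xi>0$, independent of $W$, $H$ and $N$, with the following property. If $W>c$ and $\mathcal H=\mathcal N(W,H)$ satisfies Assumption 3 with $\zeta\le\xi$, then with probability at least $1-(m+1)\delta$,*
$$|P^\star-\hat D^\star|\le(1+\Gamma)(L\nu_1+\zeta),\qquad\text{where }\ \nu_p=\inf_{f\in\mathcal N(W-c,H)}\|f-\phi^\star\|_{L^p}.\tag{5}$$

*(c) If the losses also have $\beta$-Lipschitz gradients, then $c$ can be chosen so that, on the same event,*
$$|P^\star-\hat D^\star|\le(1+\Gamma)\big(\min\{L\nu_1,\ \beta\nu_2^2\}+\zeta\big).\tag{6}$$

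The proofs are in Appendix B. Inequality (4) involves no approximation assumption. An explicit widening, the same for all distributions, yields exactly feasible networks whose objective exceeds the dual value of the narrower class by arbitrarily little.

**Remark 3.1 (Comparison with (1)).** The bounds (5) and (6) contain neither $R(\nu)$, nor $L_\theta$, nor the random multiplier $\hat\gamma^\star$. Like (1), they depend on the approximation error of the single function $\phi^\star$. The square in (6) also changes the rate. Suppose that, at fixed depth and up to logarithms, $\nu_p\asymp W^{-a}$ and $\zeta\asymp W/\sqrt N$. A bound linear in $\nu$ is then at best of order $N^{-a/(2a+2)}$, whereas (6) gives $N^{-a/(2a+1)}$.

**Remark 3.2 (Spare units and weights).** The overhead $c$ depends on the losses, the distributions and $\Gamma$. The networks we construct may also have large weights. Let $\mathcal H_b$ be the subclass with weights bounded by $b$. Then $P^\star(\mathcal H_b)\downarrow P^\star(\mathcal H)$, and (3) applies to $\mathcal H_b$ once it contains the anchors. So (5) and (6) hold for $\mathcal H_b$ up to an additive term that vanishes as $b\to\infty$. We do not prove a rate for this term.

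## 4 Algorithm

The preceding theorems concern optimal values. Splicing also produces a predictor, even if every iterate of dual ascent is far from feasible. We use the same oracle as [1].

**Assumption 4.** Given $\gamma\in\Lambda$, an oracle returns $f\in\mathcal H$ with $\hat{\mathcal L}(f,\gamma)\le\hat q(\gamma)+\rho$.

The method combines the reduction of [6], the sparsification of [7], and the bisection-and-rounding scheme of [8]. It has a radius $\lambda>0$ and a horizon $T$. For losses bounded in absolute value by $B$, set
$$G=\sqrt m\,(B+\zeta),\qquad n=(m+1)N,\qquad S=(m+1)\lceil\log_2n\rceil.$$

**Algorithm 1 (Spliced dual ascent).**

1. Set $\gamma_1=0$. For $t=1,\dots,T$, obtain $f_t$ from the oracle at $\gamma_t$. Let $\gamma_{t+1}$ be the Euclidean projection of $\gamma_t+\frac{\lambda}{G\sqrt T}\big(\hat C(f_t)-\zeta\operatorname{sign}\gamma_t\big)$ onto $\{\gamma\in\Lambda:\|\gamma\|_1\le\lambda\}$.
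2. Find a basic solution $p$ minimizing $\sum_tp_t\hat F_0(f_t)$ over probability vectors with $\sum_tp_t\hat C(f_t)=\frac1T\sum_t\hat C(f_t)$. Keep the at most $m+1$ iterates in its support.
3. Draw a uniform direction $w$ and $N$ fresh samples from each $\mathbb P_i$. Sort the $n$ points by $w^\top x$ and place them in one block with weights $p$. For a block $Q$, let $a_{Q,t}\in\mathbb R^{m+1}$ be its contribution to the fresh empirical risks of $f_t$.
4. Call a block *mixed* if its weights charge more than one iterate. Repeat $\lceil\log_2n\rceil$ times:
   - Halve each mixed block that has more than one point. Both halves inherit its weights.
   - Move the weights $p_Q$ of the mixed blocks to a vertex of the polytope of probability weights that preserve $\sum_{Q,t}p_{Q,t}a_{Q,t}$.
5. Assign to each block an iterate in the support of its weights. Return the resulting splice $\hat f$.

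**Theorem 4.1.** *Suppose that the $x$-marginals are atomless, $|\ell_i|\le B$ for all $i$, (P) is feasible over $\mathcal H$, and Assumptions 3 and 4 hold. Put*
$$\epsilon=\rho+\frac{\lambda G}{\sqrt T},\qquad \omega=4B\sqrt{\frac{2(S+1)\ln(2n)}N}+2B\sqrt{\frac{2\ln(2/\delta)}N}+\frac{2B(m+1)}N.$$
*Then $\hat f$ is a splice of at most $m+1$ models with at most $S$ cuts. With probability at least $1-2(m+1)\delta$,*
$$F_0(\hat f)\le D^\star+2\zeta+\epsilon+\omega,\qquad V(\hat f)\le2\zeta+\frac{2B+\zeta+\epsilon}\lambda+\omega.$$

The proof is in Appendix C. Take $\lambda=T^{1/4}$ and $T$ large. Since $D^\star\le P^\star$, the excess risk and the violation are then both at most $2\zeta+\rho+\tilde O(B\sqrt{m/N})$. Neither qualification nor continuity is needed, so indicator losses are allowed. The output is deterministic, but it lies in $\mathcal H$ only if $\mathcal H$ contains that splice.

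## 5 Examples

**Demographic parity.** Let $a\in\{0,1\}$ be a feature and let $\varsigma$ be the logistic function. Minimize the risk $\mathbb E(\varsigma(f)-y)^2$, with $y\in\{0,1\}$, subject to
$$\mathbb E[\varsigma(f)\mid a=1]=\mathbb E[\varsigma(f)\mid a=0].$$
Networks with weights bounded by $b\ge1$ include $f_b=b(1+a)$, whose violation is at most $e^{-b}$. Any $f$ with $\sup|f-f_b|<b/2$ lies above $3b/2$ on one group and below it on the other, so it is infeasible. Hence
$$L_\theta R(\nu)\ge b/2\qquad\text{whenever }L\nu\ge e^{-b}.$$
For any architecture with positive approximation error, (1) therefore diverges as $b\to\infty$. In contrast, the losses are smooth and the pair $\{a,-a\}$ is qualified. So (6) applies whenever the features are atomless and integrable and the functional optimum is attained.

**Some structure is necessary.** Let $I=0$, $J=1$ and $0<\nu<1$, with $x$ uniform on $[0,1]$. Take
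$$\ell_0(v)=\max\{0,1-|v-2|\},\qquad\ell_1(v)=1-|v-1|.$$
Let $\Phi$ be the measurable maps into $[0,3]$, and let $\mathcal H$ be the constants in $[\nu/2,3]$. The hypotheses of (1) hold with $\phi^\star=0$ and $L=L_\theta=1$, and there is no sampling error.

The only feasible constant is $2$, so $P^\star=1$. The constants $1$ and $3$ give $q(\gamma)\le-|\gamma|$, while $q(0)=0$. Thus $\hat D^\star=0$, and all the multipliers in (1) vanish. The error equals $1$ for every $\nu$, so the middle term of (1) cannot be deleted for arbitrary classes.

**The factor $1+\Gamma$ is sharp.** Keep the same $I$, $J$ and $x$, and let $(\ell_0,\ell_1)(v)=v\in\mathbb R^2$. For $0<\varepsilon\le\Gamma$, let $\Phi$ be the measurable maps into the five points
$$(0,0),\qquad g=(\varepsilon,\varepsilon),\qquad a_\pm=(\Gamma,\pm1),\qquad h=(-\Gamma,1).$$
Let $\mathcal H$ consist of the constant $h$ and all splices of $\{g,a_+,a_-\}$ with $s$ cuts.

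All five points satisfy $v_0+\Gamma v_1\ge0$. The constants $a_-$ and $h$ bound $q_\Phi$, $q$ and $\hat q$ above by $-|\gamma-\Gamma|$. So $P^\star_\phi=D^\star=\hat D^\star=0$, with unique multiplier $\Gamma$. The anchors $a_\pm$ satisfy (2) with $\xi=1$, and Theorem 3.1(a) with $f=g$ bounds the gap by $(1+\Gamma)\varepsilon$.

Every feasible model has its risk vector in the triangle with vertices $g,a_+,a_-$. Hence $P^\star\ge(1+\Gamma)\varepsilon/(1+\varepsilon)$, and the ratio of the gap to the bound tends to one as $\varepsilon\to0$.

## 6 Conclusion

For deep ReLU networks, statistical equalities admit a generalization bound of the same form as inequalities, at the price of a fixed number of spare units. Smooth losses make the approximation term quadratic. For kernel balls and shallow networks, the duality gap is controlled by the approximation of a fixed finite-dimensional family of splices. Explicit bounds on the overhead $c$ and on the required weights remain open.

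## Appendix A. Related work

**Inequality-constrained learning.** The comparison between a parametrized problem and a strongly dual functional problem comes from [2, 3]; see also [10]. Lagrangian minimizers are analyzed under curvature assumptions in [9]. Rahimi et al. [4] learn the optimal value over a universal kernel space and derive empirical strict feasibility from its population version. Their predictors lie in the kernel space, and their feasibility guarantee carries a problem-dependent residual. Boero et al. [11] avoid approximation terms by using an augmented dual, under second-order conditions in parameter space. Shapley–Folkman arguments bound the duality gap of regularized training for multi-branch networks [12].

**Equality-constrained learning.** The closest work is [1], whose setting we adopt. Lew et al. [13] study sample average approximation through shrinking relaxations of the equalities.

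**Removing randomization.** Purification under atomless measures goes back to [14], and versions with few cuts to [15, 16]. Lange et al. [17] use [16] to replace a mixture of classifiers by a partition into strips. Approximate derandomization of predictors appears in [18, 19]. Combining needle variations with a fixed-point theorem is classical in optimal control [20]. We use these tools to make a purification stable under approximation, which yields exact feasibility inside a finite model class.

## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Preliminaries

Lemmas B.1–B.3 and Propositions B.1 and B.2 use only atomlessness of the marginals and integrability of the losses.

**Lemma B.1.** *For almost every unit vector $w$, the variable $w^\top x$ is atomless under every $\mathbb P_i$. For such $w$, there is an increasing homeomorphism $\Psi:\mathbb R\to(0,1)$ with the following property. Put $U=\Psi(w^\top x)$. Every predictor $f$ with integrable losses has a density $a_f\in L^1([0,1];\mathbb R^{m+1})$ such that, for all Borel sets $A$,*
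$$\Big(\mathbb E_{\mathbb P_i}\big[\ell_i(f(x),y)\mathbf 1\{U\in A\}\big]\Big)_{i=0}^m=\int_Aa_f(u)\,du.$$

*Proof.* Independent draws $x,x'$ from an atomless marginal are almost surely distinct. By Fubini's theorem, $\Pr(w^\top x=w^\top x')=0$ for almost every $w$, which rules out atoms.

Let $\Psi$ be the distribution function of the average of the $m+1$ laws of $w^\top x$ and a standard Gaussian. It is continuous and strictly increasing, and it maps this average to Lebesgue measure. So $U$ is absolutely continuous under each $\mathbb P_i$, and the Radon–Nikodym theorem gives $a_f$. ∎

In particular, $F(\mathbf e_t)$ is continuous in $t$, and cuts can be specified in the coordinate $U$.

The next lemma is the argument of Stromquist and Woodall [16], written for signed densities. It uses the Hobby–Rice theorem [15]: for $a\in L^1([0,1];\mathbb R^n)$, some $\pm1$-valued step function with at most $n$ jumps integrates to zero against $a$.

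**Lemma B.2.** *Regard $[0,1]$ as a circle. For $a\in L^1([0,1];\mathbb R^n)$ and $\alpha\in[0,1]$, some union $A$ of at most $n$ arcs satisfies $\int_Aa=\alpha\int a$.*

*Proof.* The set of admissible $\alpha$ contains $1$. Taking complements shows that it is invariant under $\alpha\mapsto1-\alpha$.

Suppose that $A$ realizes $\alpha$. Open the circle at an endpoint of a component of $A$, or anywhere if there is none, and apply Hobby–Rice to $a\mathbf 1_A$. The jumps divide $A$ into at most $2n$ arcs, and the arcs of each sign carry half of $\int_Aa$. One sign has at most $n$ arcs, so $\alpha/2$ is admissible.

These operations generate all dyadic rationals in $[0,1]$. The admissible set is closed, by compactness of the starting points and lengths of the arcs and by dominated convergence. ∎

A set $X\subseteq\mathbb R^n$ generates $\mathbb R^n$ as a convex cone exactly when every nonzero vector has a negative inner product with some member of $X$. By Steinitz's theorem [21], such a set has a subset of at most $2n$ elements with the same property.

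**Lemma B.3.** *If $\mathcal F$ is qualified, then $D^\star(\mathcal F)<\infty$. For each real $b>D^\star(\mathcal F)$, there is a qualified $\mathcal E\subseteq\mathcal F$ with $|\mathcal E|\le2(m+1)$ and $D^\star(\mathcal E)\le b$.*

*Proof.* By compactness of $\{\gamma\in\Lambda:\|\gamma\|_1=1\}$, some finite $\mathcal A\subseteq\mathcal F$ is qualified. It satisfies
$$q_{\mathcal F}(\gamma)\le q_{\mathcal A}(\gamma)\le\max_{\mathcal A}F_0-\xi_{\mathcal A}\|\gamma\|_1,\qquad \xi_{\mathcal A}=\min_{\gamma\in\Lambda,\ \|\gamma\|_1=1}\ \max_{f\in\mathcal A}\big(-\gamma^\top C(f)\big)>0.\tag{7}$$
This proves the first claim.

Let $X\subseteq\mathbb R^{m+1}$ consist of the vectors $(F_0(f)-b,C(f))$ for $f\in\mathcal F$, together with the standard basis vectors indexed by $0,\dots,I$. Every nonzero $(\gamma_0,\gamma)$ has a negative inner product with a member of $X$:

- If $\gamma_0<0$ or $\gamma\notin\Lambda$, use a basis vector.
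- If $\gamma_0=0$ and $\gamma\in\Lambda$, use qualification.
- If $\gamma_0>0$ and $\gamma\in\Lambda$, use $q_{\mathcal F}(\gamma/\gamma_0)<b$.

Apply Steinitz's theorem, and let $\mathcal E$ contain one predictor for each retained vector of the first kind. The basis vectors have nonnegative inner products with $\mathbb R_+\times\Lambda$. So the case $\gamma_0=0$ shows that $\mathcal E$ is qualified, and the case $\gamma_0=1$ shows that $q_{\mathcal E}<b$ on $\Lambda$. ∎

### B.2 Functional strong duality

**Proposition B.1.** *If $\mathcal E$ is finite and qualified, then some feasible splice $\phi$ of $\mathcal E$ with at most $2m(m+1)$ cuts has $F_0(\phi)=D^\star(\mathcal E)$.*

*Proof.* The number $D^\star(\mathcal E)$ is the finite value of a linear program. By linear programming duality, it is the minimum of $\sum_fp_fF_0(f)$ over probability vectors $p$ for which $\sum_fp_fC(f)$ satisfies the constraints. Fix the $m$ constraint values of a minimizer and pass to a basic optimal solution. It has positive weights $p_1,\dots,p_r$ on predictors $f_1,\dots,f_r$, with $r\le m+1$.

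Set $\phi_1=f_1$. Given $\phi_k$, apply Lemma B.2 to $a_{f_{k+1}}-a_{\phi_k}$ with $\alpha=p_{k+1}/(p_1+\dots+p_{k+1})$. Let $\phi_{k+1}$ equal $f_{k+1}$ on $\{U\in A\}$ and $\phi_k$ elsewhere. Then
$$F(\phi_{k+1})=(1-\alpha)F(\phi_k)+\alpha F(f_{k+1}),$$
and at most $2(m+1)$ cuts have been added. After $r-1\le m$ steps, $F(\phi_r)=\sum_kp_kF(f_k)$. ∎

**Corollary B.1.** *Under Assumption 1, every qualified $\mathcal F\subseteq\Phi$ has $D^\star(\mathcal F)\ge P^\star_\phi$ and has a multiplier. In particular, $D^\star(\Phi)=P^\star_\phi$ if $\Phi$ is qualified.*

*Proof.* The class $\Phi$ contains all splices of its members, so Lemma B.3 and Proposition B.1 give the inequality. The function $q_{\mathcal F}$ is upper semicontinuous, and by (7) it tends to $-\infty$ as $\|\gamma\|_1\to\infty$. It therefore attains its supremum. ∎

**Lemma B.4.** *Let Assumption 1 hold.*

1. *Every qualified $\mathcal H$ satisfies Assumption 2.*
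2. *Let $\Phi$ be qualified and let $\mathcal S\subseteq\Phi$ satisfy $q_{\mathcal S}=q_\Phi$. If $\Gamma$ exceeds the $\ell_1$ norm of every multiplier of $\Phi$, then (2) holds for some finite $\mathcal A\subseteq\mathcal S$ and some $\xi>0$.*

*Proof.* For part 1, use (7) with $\xi=\xi_{\mathcal A}$ and $\Gamma=(\max_{\mathcal A}F_0-P_\phi^\star)/\xi$. Corollary B.1 and (7) show that $\Gamma\ge0$.

For part 2, we have $q_{\mathcal S}<P^\star_\phi$ on the compact set $\Sigma=\{\gamma\in\Lambda:\|\gamma\|_1=\Gamma\}$. A finite subcover gives a finite $\mathcal A\subseteq\mathcal S$ and $\alpha>0$ with $q_{\mathcal A}\le P^\star_\phi-\alpha$ on $\Sigma$.

Let $\gamma_\phi$ be a multiplier of $\Phi$, so that $q_{\mathcal A}(\gamma_\phi)\ge P^\star_\phi$. If $\gamma\in\Lambda$ and $\|\gamma\|_1>\Gamma$, then some $\gamma'=(1-\tau)\gamma_\phi+\tau\gamma$ with $0<\tau<1$ lies in $\Sigma$. Moreover,
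$$\tau=\frac{\|\gamma'-\gamma_\phi\|_1}{\|\gamma-\gamma_\phi\|_1}\le\frac{2\Gamma}{\|\gamma\|_1-\Gamma}.$$
Concavity gives $q_{\mathcal A}(\gamma)\le P^\star_\phi-\alpha/\tau$. This proves (2) with $\xi=\alpha/(2\Gamma)$. ∎

### B.3 Duality gap

The next result transfers exact feasibility from a splice to the model class.

**Proposition B.2.** *Let $\mathcal E$ be finite and qualified. There are $\kappa,\eta_0>0$, independent of $\mathcal H$, such that*
$$P^\star(\mathcal H)\le D^\star(\mathcal E)+\kappa\,\eta(\mathcal E)\qquad\text{whenever }\eta(\mathcal E)<\eta_0.$$

*Proof.* Let $\phi$ be the splice from Proposition B.1, and put $\mathcal K=\mathbb R^I_+\times\{0\}^J$. Feasibility means that $C(\phi)\in-\mathcal K$.

*Step 1: directions of variation.* For $f\in\mathcal E$, let $b_f$ be the last $m$ coordinates of $a_f-a_\phi$. Thus $\int b_f=C(f)-C(\phi)$. Let $\Omega\subset(0,1)$ be the set of points that are not cuts of $\phi$ and are Lebesgue points of every $a_f-a_\phi$. It has full measure.

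Consider the vectors $b_f(u)$ for $f\in\mathcal E$ and $u\in\Omega$, the vector $C(\phi)$, and the first $I$ basis vectors. We claim that they generate $\mathbb R^m$ as a cone. Let $\gamma\ne0$. If $\gamma\notin\Lambda$ or $\gamma^\top C(\phi)<0$, then a basis vector or $C(\phi)$ has a negative inner product with $\gamma$. Otherwise, qualification gives $f$ with $\gamma^\top\int b_f<0$, so $\gamma^\top b_f(u)<0$ for some $u\in\Omega$. This proves the claim.

By Steinitz's theorem, $n\le2m$ vectors $b_{f_l}(u_l)$ of the first kind suffice, together with those of the other two kinds. Express each signed basis vector of $\mathbb R^m$ as a nonnegative combination of these generators, and extend linearly on each orthant. This gives, for all $v\in\mathbb R^m$,
$$v=\sum_{l=1}^n\tau_l(v)\,b_{f_l}(u_l)+\tau_0(v)\,C(\phi)+k(v),\tag{8}$$
where $\tau_0(v),\dots,\tau_n(v)\ge0$ and $k(v)\in\mathcal K$ are continuous and $O(\|v\|_\infty)$.

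*Step 2: a family of splices.* For small $v$, define $\phi_v$ by replacing $\phi$ with $f_l$ on a $U$-interval of length $\tau_l(v)$ starting at $u_l$. If several $u_l$ coincide, place their intervals consecutively in a fixed order.

For small $v$, these intervals are disjoint, lie in a compact subset of $(0,1)$, and avoid the cuts of $\phi$. So $\phi_v=\mathbf e_{t(v)}$ for one fixed list $\mathbf e$ and continuous thresholds $t(v)$. There are at most $2m(m+1)+4m=s$ cuts. Adding redundant cuts makes the number exactly $s$.

Each interval lies within $O(\|v\|_\infty)$ of a Lebesgue point. Hence $F_0(\phi_v)=F_0(\phi)+O(\|v\|_\infty)$ and, by (8),
$$C(\phi_v)=C(\phi)+\sum_{l=1}^n\tau_l(v)b_{f_l}(u_l)+o(\|v\|_\infty)=v+\big[(1-\tau_0(v))C(\phi)-k(v)\big]+o(\|v\|_\infty).$$
The bracket lies in $-\mathcal K$ once $\tau_0(v)\le1$. Therefore there are $r_0,\kappa_0>0$ such that, whenever $\|v\|_\infty\le r\le r_0$,
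$$F_0(\phi_v)\le D^\star(\mathcal E)+\kappa_0r,\qquad F_i(\phi_v)\le v_i+\frac r2,\qquad|F_j(\phi_v)-v_j|\le\frac r2\tag{9}$$
for $1\le i\le I$ and $j>I$. Nothing so far depends on $\mathcal H$.

*Step 3: exact feasibility in $\mathcal H$.* Put $\eta_0=r_0/2$. Choose $\eta$ with $\eta(\mathcal E)<\eta\le\eta_0$ and set $r=2\eta$. Consider the cube
$$Q=\{v:\ v_i=-r\text{ for }i\le I,\quad|v_j|\le r\text{ for }j>I\}.$$
The set $t(Q)$ is compact. So Definition 3.1 gives models $g_v\in\mathcal H$ such that $F(g_v)$ is continuous on $Q$ and within $\eta$ of $F(\phi_v)$. By (9), every $v\in Q$ satisfies
$$F_i(g_v)\le0\quad(1\le i\le I),\qquad|v_j-F_j(g_v)|\le r\quad(j>I).$$
Replacing each $v_j$, $j>I$, by $v_j-F_j(g_v)$ thus maps $Q$ continuously into itself. By Brouwer's theorem, this map has a fixed point $v$. The corresponding $g_v$ is feasible, and
$$F_0(g_v)\le D^\star(\mathcal E)+(2\kappa_0+1)\eta.$$
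Let $\eta\downarrow\eta(\mathcal E)$. ∎

### B.4 Dual estimation error

Under Assumptions 1 and 2, the set $\mathcal A$ is qualified. Otherwise $q_{\mathcal A}$ would be bounded below along a ray of $\Lambda$, contradicting (2). By Corollary B.1, every class with $\mathcal A\subseteq\mathcal F\subseteq\Phi$ has a multiplier $\gamma$, and $P^\star_\phi\le q_{\mathcal F}(\gamma)\le q_{\mathcal A}(\gamma)$. By (2),
$$\|\gamma\|_1\le\Gamma\quad\text{for every multiplier of every }\mathcal F\text{ with }\mathcal A\subseteq\mathcal F\subseteq\Phi.\tag{10}$$

**Proposition B.3.** *Under Assumptions 1–3 with $\zeta\le\xi$, we have $|D^\star-\hat D^\star|\le(1+\Gamma)\zeta$ with probability at least $1-(m+1)\delta$.*

*Proof.* By a union bound, with that probability all $\gamma\in\Lambda$ satisfy
$$q(\gamma)-(1+\|\gamma\|_1)\zeta\le\hat q(\gamma)\le q(\gamma)+(1+\|\gamma\|_1)\zeta.\tag{11}$$
Evaluating at a multiplier of $\mathcal H$ and using (10) gives $\hat D^\star\ge D^\star-(1+\Gamma)\zeta$.

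For $\|\gamma\|_1\le\Gamma$, (11) gives $\hat q(\gamma)\le D^\star+(1+\Gamma)\zeta$. For $\|\gamma\|_1>\Gamma$, (2) and (11) give
$$\hat q(\gamma)\le P^\star_\phi+(1+\Gamma)\zeta-(\xi-\zeta)(\|\gamma\|_1-\Gamma)\le D^\star+(1+\Gamma)\zeta.\qquad∎$$

### B.5 Proof of Theorem 3.1

Corollary B.1 and weak duality give $P^\star_\phi\le D^\star\le P^\star$. Together with Proposition B.3, this proves (3).

(a) The set $\mathcal E=\mathcal A\cup\{f\}$ is qualified. Let $\gamma$ be a multiplier of $\mathcal E$. Proposition B.2 and (10) give
$$P^\star\le D^\star(\mathcal E)\le\mathcal L(f,\gamma)\le F_0(f)+\Gamma V(f).$$

(b) Apply Proposition B.2 to $\mathcal E=\mathcal A\cup\{\phi^\star\}$. Weak duality gives $D^\star(\mathcal E)\le F_0(\phi^\star)=P_\phi^\star$.

(c) The model $f_\theta$ approximating $\phi^\star$ has $V(f_\theta)\le L\nu$ and $F_0(f_\theta)\le P^\star_\phi+L\nu$. For each $\varepsilon>0$, a feasible parameter lies within $R(\nu)+\varepsilon$ of $\theta$. Moving to it increases $F_0$ by at most $LL_\theta(R(\nu)+\varepsilon)$. ∎

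### B.6 Proof of Proposition 3.1

*Part 1.* Write $\sigma$ for the ReLU and $\chi(u)=\sigma(u)-\sigma(u-1)$. Fix a list $\mathbf e$ and discard the predictors that do not occur in it. At most $s+1\le2s$ remain. Write $f_k=A_k\sigma(z_k)+b_k$, where $z_k(x)$ is the pre-activation of the last hidden layer.

For $M>0$, put $\chi_j=\chi(M(w^\top x-t_j))$ for $1\le j\le s$, with $\chi_0=1$ and $\chi_{s+1}=0$. These numbers are nonincreasing in $j$. Define
$$g_k=\sum_{j:\,e_j=f_k}(\chi_j-\chi_{j+1})\in[0,1],\qquad f_t^M=\sum_k\Big[A_k\,\sigma\big(z_k-M(1-g_k)\mathbf 1\big)+b_k\,\sigma(g_k)\Big].$$

This network has the stated size. Its first $H-1$ layers run the $f_k$ in parallel and carry the $2s$ nonnegative units that define $\chi_1,\dots,\chi_s$. Its last hidden layer consists of the displayed units.

Both $f_t^M$ and $\mathbf e_t$ are bounded in norm by
$$E(x)=\sum_k\big(\|A_k\|\,\|z_k(x)\|_2+\|b_k\|_2\big).$$
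This function grows at most linearly, so it is integrable. Dominated convergence shows that $F(f^M_t)$ is continuous in $t$.

The two predictors agree outside the event
$$Z_{t,M}=\Big\{w^\top x\in\bigcup_j(t_j,t_j+1/M)\Big\}\cup\Big\{\max_k\|z_k(x)\|_\infty>M\Big\}.$$
Continuous distribution functions are uniformly continuous, so $\sup_t\mathbb P_i(Z_{t,M})\to0$ as $M\to\infty$. Consequently,
$$\sup_t|F_i(f_t^M)-F_i(\mathbf e_t)|\le2L\sup_t\mathbb E_{\mathbb P_i}\big[E\,\mathbf 1_{Z_{t,M}}\big]\to0.$$

*Part 2.* The map $t\mapsto\mathbf e_t$ is continuous into $L^1$. Triangulate the simplex so finely that $\mathbf e_t$ varies by at most $\varepsilon$ on each cell. At each vertex $t$, choose $f_t\in\mathcal G$ within $\bar\nu+\varepsilon$ of $\mathbf e_t$, and interpolate linearly on cells. Each interpolant is a convex combination of at most $s+1$ members of $\mathcal G$. It depends continuously on $t$ and lies within $\bar\nu+2\varepsilon$ of $\mathbf e_t$. Each $F_i$ is $L$-Lipschitz on $L^1$, and $\varepsilon$ is arbitrary. ∎

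### B.7 Proof of Theorem 3.2

(a) For $b>D^\star(\mathcal N(W,H))$, take $\mathcal E\subseteq\mathcal N(W,H)$ from Lemma B.3. Since $W'=2(m+1)W+2s$, its splicing error in $\mathcal N(W',H)$ is zero by Proposition 3.1. Proposition B.2 gives $P^\star(\mathcal N(W',H))\le b$. The second inequality in (4) is weak duality.

(b) Let $\mathcal S$ be the linear span of the maps $x\mapsto v\,\chi(a^\top x+b)$, with $v\in\mathbb R^K$, $a\in\mathbb R^d$ and $b\in\mathbb R$. Shallow networks with a bounded nonconstant activation are dense in $L^p$ of any finite measure, for $1\le p<\infty$ [22]. Thus $\mathcal S$ is dense in $L^1$ and $L^2$, and $q_{\mathcal S}=q_\Phi$. ReLU layers can copy nonnegative units, so each member of $\mathcal S$ lies in $\mathcal N(W_0,H)$ for some $W_0$ independent of $H$.

Lemma B.4 gives anchors $\mathcal A\subseteq\mathcal S$ and $\xi>0$ for the prescribed $\Gamma$. Let $c_0$ be the sum of their widths plus $2s$. For $W>c_0$, Assumptions 1 and 2 hold. Proposition 3.1 and Theorem 3.1(a) then give
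$$\Delta\le(1+\Gamma)\|F(f)-F(\phi^\star)\|_\infty\qquad\text{for every }f\in\mathcal N(W-c_0,H).\tag{12}$$
The norm is at most $L\|f-\phi^\star\|_{L^1}$. With (3), this proves (5) for every $c\ge c_0$.

(c) We use a fixed set of additional units to cancel the first-order error in all $m+1$ risks. Define $F':L^2\to\mathbb R^{m+1}$ by
$$(F'u)_i=\mathbb E_{\mathbb P_i}\big[\nabla\ell_i(\phi^\star(x),y)^\top u(x)\big].$$
This linear map is bounded, since $\|\nabla\ell_i\|_2\le L$. Let $Z=(\ker F')^\perp$, which has dimension at most $m+1$, and let $\Pi$ be the orthogonal projection onto $Z$. Norms without a subscript below are $L^2$ norms.

Approximating an orthonormal basis of $Z$ by members of $\mathcal S$ gives a linear map $\mathsf T:Z\to\mathcal S$ with $\|\mathsf Tz-z\|\le\|z\|/2$. Its range is spanned by finitely many fixed networks. So every $\mathsf Tz$ has width at most some $c_1$ independent of $W$ and $H$. Put $c=c_0+c_1$.

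Let $f\in\mathcal N(W-c,H)$ with $u=f-\phi^\star\in L^2$. If there is no such $f$, then $\nu_2=\infty$ and (6) reduces to (5). The map $\Pi\mathsf T$ is within $1/2$ of the identity on $Z$. Hence some $z\in Z$ satisfies $\Pi\mathsf Tz=\Pi u$ and $\|z\|\le2\|\Pi u\|$. Set
$$u'=u-\mathsf Tz=(1-\Pi)u-(1-\Pi)(\mathsf Tz-z).$$
Then $F'u'=0$ and
$$\|u'\|\le\|(1-\Pi)u\|+\|\Pi u\|\le\sqrt2\,\|u\|.$$
The network $f'=f-\mathsf Tz=\phi^\star+u'$ lies in $\mathcal N(W-c_0,H)$. Taylor's inequality gives
$$\|F(f')-F(\phi^\star)\|_\infty\le\frac\beta2\|u'\|^2\le\beta\|u\|^2.$$
Apply (12) to $f'$ and take the infimum over $f$. This gives $\Delta\le(1+\Gamma)\beta\nu_2^2$, and (6) follows from (3) and (5). ∎

## Appendix C. Proof of Theorem 4.1

**Dual ascent.** Work on the event $\sup_{\mathcal H}\|\hat F-F\|_\infty\le\zeta$. It has probability at least $1-(m+1)\delta$, and (11) holds on it.

Step 1 is projected supergradient ascent for the concave functions $u_t(\gamma)=\hat{\mathcal L}(f_t,\gamma)-\zeta\|\gamma\|_1$. The supergradients have norm at most $G$. With step size $\alpha$, the regret against a point $\gamma$ of the domain is at most $\|\gamma-\gamma_1\|_2^2/(2\alpha)+\alpha TG^2/2$ [23]. For our step size, this is at most $\lambda G\sqrt T$.

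Assumption 4 and (11) give $u_t(\gamma_t)\le D^\star+\zeta+\rho$. Put $\bar z=\frac1T\sum_t\hat F(f_t)$. Then every $\gamma\in\Lambda$ with $\|\gamma\|_1\le\lambda$ satisfies
$$\bar z_0+\sum_{i=1}^m\gamma_i\bar z_i-\zeta\|\gamma\|_1\le D^\star+\zeta+\epsilon.$$
Taking $\gamma=0$ gives $\bar z_0\le D^\star+\zeta+\epsilon$. Next take $\gamma$ to be $\lambda$ times any signed basis vector in $\Lambda$. Since $D^\star\le P^\star\le B$ and $\bar z_0\ge-B$, the violation of $\bar z$ is at most $\zeta+(2B+\zeta+\epsilon)/\lambda$.

Step 2 preserves the empirical constraint values and does not increase the empirical objective. So the population vector $z=\sum_tp_tF(f_t)$ has
$$z_0\le D^\star+2\zeta+\epsilon\qquad\text{and violation at most}\qquad2\zeta+\frac{2B+\zeta+\epsilon}\lambda.\tag{13}$$

**Rounding.** By Lemma B.1, the fresh projections are almost surely distinct. Suppose that $b$ blocks enter a vertex computation. Their weights satisfy $b+m+1$ linear equations, so a vertex has at most $b+m+1$ positive entries. Every block uses at least one entry and every mixed block at least two. Thus at most $m+1$ blocks remain mixed.

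Each round therefore adds at most $m+1$ cuts, for a total of at most $S$. A block that is not mixed is never changed. So after $j$ rounds each mixed block has at most $\lceil n/2^j\rceil$ points, and at the end all mixed blocks are singletons. Step 5 changes the weights of at most $m+1$ points. Writing $\tilde F$ for the fresh empirical risks, we obtain
$$\Big\|\tilde F(\hat f)-\sum_tp_t\tilde F(f_t)\Big\|_\infty\le\frac{2B(m+1)}N.\tag{14}$$

**Generalization.** Condition on $w$ and on the retained iterates. On any $N$ points, their splices with at most $S$ cuts produce at most
$$(N+1)^S(m+1)^{S+1}\le(2n)^{S+1}$$
loss vectors.

Consider any class of $[-B,B]$-valued functions with at most $M$ patterns on every $N$ points. By Massart's lemma and the Rademacher bound [24, Chapter 3], its uniform deviation is at most
$$2B\sqrt{\frac{2\ln M}{N}}+B\sqrt{\frac{2\ln(2/\delta)}N}$$
with probability at least $1-\delta$.

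Apply this to each of the $m+1$ risks, with $M=(2n)^{S+1}$. The class of splices contains both $\hat f$ and the retained iterates. Together with (14), this gives $\|F(\hat f)-z\|_\infty\le\omega$ with probability at least $1-(m+1)\delta$. Combining this with (13) proves the theorem. ∎
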